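# A Tight Analysis of Federated Learning with Client-Wise Independent Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of federated averaging (FedAvg) by Wang and Ji treats stochastic participation one client at a time. Its heterogeneity term is $N$ times larger than under uniform sampling, where $N$ is the number of clients. We prove that this factor cannot be removed. We construct a pattern in which every client participates exactly as it would under uniform sampling, yet the bound is attained for every amplification interval and learning rate that the analysis allows. It follows that their restriction on the number of local steps is necessary, including its power $N^{5/2}$. The same pattern gives a tight lower bound for all zero-respecting algorithms with exact gradients. We then determine which marginals of uniform sampling guarantee its asymptotic rate: agreement on every two clients over every four rounds is sufficient, and neither number can be lowered.

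## 1 Introduction

Federated learning (FL) with $N$ clients seeks a stationary point of
$$f(\mathbf x):=\frac1N\sum_{n=1}^N F_n(\mathbf x),\tag{1}$$
where only client $n$ can sample gradients of $F_n$. FedAvg [1] runs for $T$ rounds, in each of which $S$ clients take $I$ local steps. Let $L$, $\mathcal F$, $\sigma^2$ and $d^2$ bound the smoothness, initial gap, gradient noise and gradient divergence, and put
$$V_1:=\frac{d^2+\sigma^2/I}{S},\qquad V_N:=\frac{Nd^2+\sigma^2/I}{S}.$$
Under *uniform sampling*, the sets of participants are uniform and independent across rounds. The squared gradient norm then has dominant term $\sqrt{L\mathcal FV_1/T}$ [2].

**Client-Wise Assumptions.** Wang and Ji [3] weaken uniform sampling considerably. Their Propositions 4.6 and 4.7 ask only that each client's own participation sequence be strongly mixing or independent, with equal means. In the independent case, tuning their bound gives $\sqrt{L\mathcal FV_N/T}$. Their Corollary 4.8 absorbs the factor $N$ through an upper limit on $I$. They suggest that rescaling the objective might lift this limit, and leave the matter for future work.

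**Open Problem.** Crawshaw and Liu [4] noticed the extra factor and attributed it to the analysis. This is correct for uniform sampling, but it does not settle what holds under the hypothesis of [3]. We study two questions:

*1. Can the factor $N$, or the limit on $I$, be removed under client-wise assumptions?*

*2. If not, how much of the joint law of uniform sampling is needed to remove them?*

**Table 1.** Worst-case error of tuned FedAvg with amplification for large $T$, when any $a$ clients over any $b$ rounds behave as under uniform sampling.

| Participation | Convergence error | Remark |
|---|---|---|
| $a=1$, $2\le b\le\infty$ | $\Theta(\sqrt{L\mathcal FV_N/T})$ | Thm. 3.1; the bound of [3] is tight |
| any $a$, $b\in\{2,3\}$ | $\Theta(\sqrt{L\mathcal FV_N/T})$ | Thm. 3.3 |
| $a\ge2$, $b\ge4$ | $\Theta(\sqrt{L\mathcal FV_1/T})$ | Thm. 3.2; rate of uniform sampling |
| $b=1$ | Does not approach zero | Cor. 3.4 |

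**Our Contributions.** Table 1 answers both questions up to absolute constants.

- We show that the bound of [3] for client-wise independent participation is tight, and that its limit on $I$ is necessary.
- We show that control variates and unlimited local computation do not remove the loss. With exact gradients, the optimal round complexity of zero-respecting methods is linear in $N/S$.
- We classify all pairs $(a,b)$. The upper bound makes no assumption on the law of participation given the past. The lower bound uses an objective that makes FedAvg learn a hidden partition of the clients and then suffer from it.

**Related Work.** Lower bounds for non-convex FL are known under uniform sampling [5] and under prescribed worker speeds [6]. A long correlation time is known to inflate the variance of SGD with Markovian samples [7, 8]. In our patterns, no client's sequence has any correlation over time. Koloskova et al. [9] analyze SGD with arbitrary orders, and we use their windows of length $\Theta(1/(\gamma L))$. Their bound needs the variance of a window conditioned on the past, which our hypotheses do not control. Appendix A credits the other ideas that we use.

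## 2 Generalized FedAvg and Participation Classes

Throughout, $N$ is even, $1\le S\le N/2$ and $p:=S/N$. The weight $q_t^n$ equals $1/S$ for the $S$ participants of round $t$ and zero for the other clients. We view $\mathcal Q=\{q_t^n\}$ as a random matrix with one row per client and columns $\mathbf q_t$.

**Algorithm 1** (generalized FedAvg [3], with parameters $\gamma,\eta>0$ and $P\in\mathbb N$). For $t=0,\dots,T-1$:

1. Each participant sets $\mathbf y^n_{t,0}=\mathbf x_t$ and $\mathbf y^n_{t,i+1}=\mathbf y^n_{t,i}-\gamma\mathbf g_n(\mathbf y^n_{t,i})$ for $0\le i<I$.
2. The server sets $\mathbf x_{t+1}=\sum_n q_t^n\mathbf y^n_{t,I}$.
3. If $P$ divides $t+1$, the server replaces $\mathbf x_{t+1}$ by $\mathbf x_{t+1-P}+\eta(\mathbf x_{t+1}-\mathbf x_{t+1-P})$.

We call the parameters *admissible* if $\max\{1,\eta\}\,\gamma LIP\le1$. This includes every choice covered by [3, Theorem 3.1], and standard FedAvg with $\gamma\le1/(LI)$.

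For $1\le a\le N$ and $1\le b\le\infty$, let $\mathcal U(a,b)$ be the class of patterns in which every submatrix with at most $a$ rows and at most $b$ columns has the same law as under uniform sampling.

In $\mathcal U(1,\infty)$, each row is i.i.d. with variance $\upsilon^2=(1-p)/(NS)$. These patterns satisfy the hypotheses of both Proposition 4.6 and Proposition 4.7 of [3]. The weight parameter $\rho=\|\mathbf q_t\|$ of that paper equals $1/\sqrt S$.

## 3 Convergence Analysis and Main Results

Fix $L,\mathcal F,d>0$ and $\sigma\ge0$. An *instance* consists of objectives in any finite dimension, gradient oracles, and a point $\mathbf x_0$ with $f(\mathbf x_0)-\inf f\le\mathcal F$. It must satisfy the assumptions of [3].

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2.** Given $\mathcal Q$ and the past, the errors $\mathbf g_n(\mathbf x)-\nabla F_n(\mathbf x)$ are independent across clients, with mean zero and second moment at most $\sigma^2$.

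**Assumption 3.** $\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le d$ for all $\mathbf x$ and $n$.

The error of the best-tuned algorithm is
$$\mathcal E_T(\mathcal Q):=\inf_{\text{admissible }(\gamma,\eta,P)}\ \sup_{\text{instances}}\ \min_{0\le t\le T}\mathbb E\|\nabla f(\mathbf x_t)\|^2 .$$
The parameters and the instance may depend on the law of $\mathcal Q$, but not on its realization. Constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ in our statements are absolute.

**Theorem 3.1.** *There is a pattern $\mathcal Q\in\mathcal U(1,\infty)$, made of independent blocks of $\lfloor N/(2S)\rfloor$ rounds, such that*
$$\mathcal E_T(\mathcal Q)\ge\frac1{48}\sqrt{\frac{L\mathcal FV_N}{T}}\qquad\text{for all }T\ge\max\Big\{\frac{V_N}{L\mathcal F},\frac{NL\mathcal F}{Sd^2}\Big\}.$$

*Proof Sketch.* A uniformly sampled block of this length has at most $N/2$ nonzero rows. We split the clients into two fixed halves and deal these rows to a half chosen by a coin toss. No client's law changes, but the halves now participate in long runs. The full proof is in Appendix B.3.

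**Theorem 3.2.** *Let $\ell\in\mathbb N$, $P=1$, $\eta\ge1$ and $\gamma\eta=1/(10LI\ell)$.*

*(i) If $\mathcal Q\in\mathcal U(1,2)$ and $\ell\le T$, then*
$$\min_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\mathcal O\Big(\frac{L\mathcal F\ell}{T}+\frac{V_N}{\ell}+\frac{d^2+\sigma^2}{\eta^2\ell^2}\Big).$$

*(ii) If $\mathcal Q\in\mathcal U(2,4)$ and $N/S\le\ell\le T/N^2$, then*
$$\min_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\mathcal O\Big(\frac{L\mathcal F\ell}{T}+\frac{V_1}{\ell}+\frac{N^4d^2}{S^2\ell^2}+\frac{d^2+\sigma^2}{\eta^2\ell^2}\Big).$$

Part (i) recovers the rate of [3]. With $\eta=\sqrt{SI}$ and $\ell=\lceil\sqrt{V_NT/(L\mathcal F)}\rceil$, it matches Theorem 3.1 over that theorem's whole range of $T$. Part (ii) is the improvement.

*Proof Sketch.* The iterate may carry information about future participation, so a variance bound at a fixed point is not enough. In $\mathcal U(2,4)$, the empirical covariance of participation over $N^2$ windows is close to its mean. This controls the variance at all points at once, and summation by parts handles the movement of the iterate. The full proof is in Appendix B.4.

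**Theorem 3.3.** *There is a pattern $\mathcal Q\in\mathcal U(1,\infty)\cap\mathcal U(N,3)$ such that $\mathcal E_T(\mathcal Q)\ge\Omega(\sqrt{L\mathcal FV_N/T})$ for all sufficiently large $T$.*

*Proof Sketch.* We draw the two halves at random, once, and hide them from any three rounds. At every fixed point, the gradient errors then have the same covariance as under uniform sampling. The objective therefore has to discover the halves. It contains $N$ weakly unstable coordinates whose signs become correlated with the partition and then freeze. These signs set the heterogeneity in another coordinate. The full proof is in Appendix B.5.

**Corollary 3.4.** *For all sufficiently large $T$, $\sup_{\mathcal Q\in\mathcal U(a,b)}\mathcal E_T(\mathcal Q)$ is as in Table 1. For $b=1$, it is at least $\min\{L\mathcal F,d^2/(4S)\}$.*

Here and in Theorem 3.3, the threshold on $T$ may depend on $N,S,I,L,\mathcal F,d$ and $\sigma$.

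## 4 Interpreting and Applying the Lower Bound

### 4.1 Discussion on $I$: The Limit on Local Steps

For large $T$, Corollary 4.8 of [3] bounds the error by
$$C\Big(\frac{(1+\sigma^2)\rho\sqrt{L\mathcal F}}{\sqrt{IT}}+\frac{d^2}{\sqrt{NIT}}+\frac{d^2+\sigma^2}{T}\Big),\tag{2}$$
provided that $I\le\rho/(2\upsilon^2N^{5/2}\sqrt{L\mathcal F})$. This condition is sharp up to a constant.

**Corollary 4.1.** *Fix $N,S,I,L,\mathcal F$ and let $\sigma=0$. Suppose that for every $d>0$ and $\mathcal Q\in\mathcal U(1,\infty)$, (2) bounds $\mathcal E_T(\mathcal Q)$ for all large $T$. Then*
$$I\le(96C)^2\,\frac{\rho}{\upsilon^2N^{5/2}\sqrt{L\mathcal F}}.$$

*Proof.* Take $d^2=\sqrt{NL\mathcal F/S}$, so that (2) equals $2C\sqrt{L\mathcal F/(SIT)}+Cd^2/T$. Comparing with Theorem 3.1 as $T\to\infty$ gives $I\le(96C)^2/(Nd^2)$. Finally,
$$\frac1{Nd^2}=\frac{\sqrt S}{N^{3/2}\sqrt{L\mathcal F}}\le\frac{\rho}{\upsilon^2N^{5/2}\sqrt{L\mathcal F}}.\qquad\square$$

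The form of $V_N$ also settles the question about rescaling. Local steps improve the order of the worst-case error only while $I\lesssim\sigma^2/(Nd^2)$. This ratio does not change when the objective is multiplied by a constant.

### 4.2 Discussion on Other Algorithms

An algorithm is *zero-respecting* if it starts at $\mathbf 0$ and its queries and outputs use only coordinates that were nonzero in an earlier gradient. We give it exact gradients, unlimited memory, and any finite number of queries to each participant in each round.

**Theorem 4.2.** *For the pattern of Theorem 3.1 and every $T$, there is an instance on which every point produced by a zero-respecting algorithm in $T$ rounds satisfies*
$$\|\nabla f(\mathbf x)\|^2\ge\Omega\Big(\min\Big\{d^2,\ L\mathcal F,\ \frac{NL\mathcal F}{ST}\Big\}\Big).$$
*Conversely, there is a zero-respecting algorithm such that, for every $\mathcal Q\in\mathcal U(1,\infty)$,*
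$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|\le4\sqrt{\frac{NL\mathcal F}{ST}}+\frac{4Nd}{ST}.$$

Thus reaching $\mathbb E\|\nabla f\|\le\epsilon$ takes $\Theta(NL\mathcal F/(S\epsilon^2))$ rounds for small $\epsilon$. Under uniform sampling with $S=1$, SAGA needs only $\mathcal O(N^{2/3}L\mathcal F/\epsilon^2)$ rounds after initialization [10].

## 5 Discussions and Insights

**Linear Speedup.** Suppose that a fixed fraction $p$ of the clients participates. The error in Theorem 3.3 is then $\Omega(d\sqrt{L\mathcal F/(pT)})$, however large $S$ is. Linear speedup is lost although each client's whole history, and every triple of rounds, has the ideal law.

**Role of Amplification.** The asymptotic upper bounds in Table 1 hold with $\eta=P=1$, while the lower bounds hold for all admissible parameters. For these classes, amplification improves the dominant worst-case term by at most a constant.

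**Scope.** Theorems 3.1 and 3.3 concern the iterates of Algorithm 1 with constant admissible parameters, as in [3]. Theorem 3.1 applies after about $N/S$ rounds when $L\mathcal F\asymp d^2$ and $\sigma=0$. The classification is asymptotic. In particular, Theorem 3.2(ii) gives the uniform-sampling rate once $T$ exceeds a polynomial in the parameters, which we have not optimized.

## 6 Conclusion

Under client-wise independence, the convergence bound of Wang and Ji and its limit on local steps are optimal up to constants. The rate of uniform sampling requires information about pairs of clients, and four rounds at a time is exactly enough. It remains open which marginals suffice for variance-reduced methods to keep their uniform-sampling rates.

# Appendix

## A Additional Related Works

Balancing slow progress against stationary variance is a standard way to prove lower bounds for SGD; see [11] for i.i.d. noise. Theorem 4.2 uses the chain of [12], the alternating split of [13], and a cutoff in the style of [14]. Its new ingredient is the participation pattern. Its upper bound averages stored gradients, as in [15].

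Four-wise independence is the usual tool for concentrating a quadratic statistic [16], and exact independence thresholds are known in hashing [17]. Janson [18] gave pairwise independent sequences whose sums have a random limiting variance. In our pattern, the hidden variable is a direction of large variance. Recent work on non-stationary availability [19] allows time-varying probabilities but assumes independent availability.

## B Proofs

### B.1 Preliminaries

Put $h:=\gamma\eta I$. Admissibility means that $\gamma IP\le1/L$ and $hP\le1/L$. An *interval* is a period of $P$ rounds between amplifications. A *block* is a period of $B$ rounds in a participation pattern. Let $\mathcal X$ be the set of $\chi\in\{\pm1\}^N$ with $\sum_n\chi_n=0$. Under uniform sampling,
$$\operatorname{Cov}(\mathbf q_t)=\frac{1-p}{S(N-1)}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}N\Big)\preceq\frac{\mathrm{Id}}{SN}.\tag{B.1}$$

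Suppose that all stochastic gradients have norm at most $G$ in some group of coordinates, and that $P$ divides $t_0$. In those coordinates, all local and global iterates from $\mathbf x_{t_0}$ to $\mathbf x_t$ differ from $\mathbf x_{t_0}$ by at most
$$G\,\big(h(t-t_0)+1/L\big).\tag{B.2}$$

For $0<\epsilon^2\le L\mathcal F/32$, define a *ramp* $\varphi$ with $\varphi(0)=0$. Its derivative equals $-\epsilon$ up to $u=\mathcal F/(4\epsilon)$, then rises with slope $L$ to zero and stays there. The ramp is $L$-smooth and bounded below by $-\mathcal F/2$. If all clients share it in a noiseless coordinate with $u_0=0$, then (B.2) gives
$$\|\nabla f(\mathbf x_t)\|^2\ge\epsilon^2\qquad\text{whenever }ht\le\mathcal F/(8\epsilon^2).\tag{B.3}$$

### B.2 Lemmas

**Lemma B.1.** *Let $0<\lambda\le L$ and let $P$ divide $t_0$. Suppose that in rounds $t_0,\dots,t-1$, client $n$'s stochastic gradient in a coordinate $v$ is $\lambda v+\beta_n+\text{noise}$. Then*
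$$\lambda v_t=\Big(1-\sum_{s=t_0}^{t-1}w_s\Big)\lambda v_{t_0}-\sum_{s=t_0}^{t-1}w_s\big(\langle\boldsymbol\beta,\mathbf q_s\rangle+\zeta_s\big).$$
*The $w_s\ge0$ are deterministic, and $\zeta_s$ is a fixed convex combination of the $SI$ noise variables of round $s$.*

*If $t\ge4/(h\lambda)$, put $k=\lceil2/(h\lambda P)\rceil$ and $t^-=(\lfloor t/P\rfloor-k)P$. Then $t^-\ge0$ and $t-t^-\le4/(h\lambda)$. If also $t_0\le t^-$, then $\sum_{s\ge t^-}w_s\ge1-1/e$, and $w_s\le h\lambda$ for $s<t^-+kP$.*

*Proof.* Let $\alpha=(1-\gamma\lambda)^I$ and $A=1-\eta(1-\alpha^P)$. One round maps $\lambda v$ to
$$\alpha\lambda v-(1-\alpha)(\langle\boldsymbol\beta,\mathbf q_s\rangle+\zeta_s).$$
A complete interval therefore multiplies its starting value by $A$. It gives its rounds the weights $\eta(1-\alpha)\alpha^{P-1-r}\le h\lambda$ for $0\le r<P$, and these sum to $1-A$.

Since $\gamma\lambda IP\le1$, we have $\gamma\lambda IP/2\le1-\alpha^P\le\gamma\lambda IP$. Hence $0\le A\le1-h\lambda P/2$, and the identity follows by induction. The weights from $t^-$ onward sum to at least $1-A^k\ge1-1/e$. The bounds on $t^-$ follow from $P\le1/(h\lambda)$. $\square$

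**Lemma B.2.** *Let $\xi_s$ be real random variables that are uncorrelated across blocks and exchangeable within each block. Suppose that each block sum has variance at least $B\nu$. If finitely many nonnegative weights $w_s$ are given, and those of some $m$ consecutive rounds sum to at least $1/2$, then*
$$\operatorname{Var}\Big(\sum_sw_s\xi_s\Big)\ge\frac{\nu}{4m+8B}.$$

*Proof.* Variance is convex in the weights and invariant under permuting them within a block $J$. Averaging over these permutations shows that $J$ contributes at least $(\sum_{s\in J}w_s)^2\nu/B$. The $m$ rounds meet at most $m/B+2$ blocks, so Cauchy–Schwarz gives the claim. $\square$

**Lemma B.3.** *Fix $\chi\in\mathcal X$. Suppose that $d\langle\chi,\mathbf q_s\rangle$ satisfies the hypothesis of Lemma B.2 with constant $\nu_0$, and put $\nu=\nu_0+\sigma^2/(SI)$. For each $0<\epsilon^2\le L\mathcal F/32$, there is an instance that satisfies (B.3) and*
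$$\mathbb E\|\nabla f(\mathbf x_t)\|^2\ge\frac{\nu}{16/(hL)+8B}\qquad\text{whenever }ht>\mathcal F/(8\epsilon^2).\tag{B.4}$$
*Consequently, if $\nu\ge V/4$ and $B\le\sqrt{VT/(L\mathcal F)}\le T$, then $\mathcal E_T(\mathcal Q)\ge\frac1{48}\sqrt{L\mathcal FV/T}$.*

*Proof.* Take
$$F_n(u,v)=\varphi(u)+\frac L2v^2+d\chi_nv,$$
start at the origin, and add independent fair $\pm\sigma$ noise in the coordinate $v$. Then $\operatorname{Var}(\zeta_s)\ge\sigma^2/(SI)$. If $ht>\mathcal F/(8\epsilon^2)$, then $ht\ge4/L$, and Lemmas B.1 and B.2 give (B.4).

For the last claim, put $\ell_*=\sqrt{VT/(L\mathcal F)}$ and $\epsilon^2=\frac1{32}\sqrt{L\mathcal FV/T}\le L\mathcal F/32$. At any $t\le T$ not covered by (B.3), we have $1/(hL)\le\ell_*/4$. So (B.4) is at least $V/(48\ell_*)$. $\square$

By (B.1), Lemma B.3 applies to every $\mathcal Q\in\mathcal U(2,2)$ with $B=1$ and $\nu\ge V_1/2$. For such patterns and large $T$,
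$$\mathcal E_T(\mathcal Q)\ge\tfrac1{48}\sqrt{L\mathcal FV_1/T}.\tag{B.5}$$

The next lemma hides a partition of the clients in a uniformly sampled block.

**Lemma B.4.** *For some $B$, there is a coupling of a uniformly sampled block $Q=(\mathbf q_1,\dots,\mathbf q_B)$ and a uniform $\chi\in\mathcal X$ such that:*

*(a) Each single row and each single column of $Q$ is independent of $\chi$.*

*(b) Given $\chi$, the columns are exchangeable.*

*(c) For $\mathbf W=B^{-1/2}\sum_t(\mathbf q_t-\mathbf 1/N)$, the matrix $\Sigma_\chi=\operatorname{Cov}(\mathbf W\mid\chi)$ has diagonal entries $(1-p)/(NS)$. It has $\chi$ as an eigenvector, with eigenvalue $\mu\ge1/(14S)$.*

*Proof.* A *rule* is a randomized choice of $\chi$ given $Q$ whose joint law has three invariances: permuting the clients in both $Q$ and $\chi$, permuting the columns, and replacing $\chi$ by $-\chi$. The rules form a compact convex set.

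Under any rule, $\chi$ is uniform and (b) holds. Row $n$ is independent of $\chi$, because the sign change and the permutations fixing $n$ together act transitively on $\mathcal X$. This also gives the diagonal of $\Sigma_\chi$. Moreover, $\Sigma_\chi$ commutes with every permutation that maps $\chi$ to $\pm\chi$. Hence $\Sigma_\chi\chi=\mu\chi$, where $\mu=\mathbb E\langle\chi,\mathbf W\rangle^2/N$.

It remains to make $\mu$ large while keeping each column independent of $\chi$. By invariance, the law of $(\mathbf q_t,\chi)$ is determined by the law of $|\langle\chi,\mathbf q_t\rangle|$. Let $\mathcal H$ be the finite-dimensional space of functions of this value that have mean zero when $\chi$ and $\mathbf q_t$ are independent. Give it the $L^2$ inner product of that law. For $\phi\in\mathcal H$ and $\chi'\in\mathcal X$, put
$$Z(\chi',\phi)=B^{-1/2}\sum_t\phi(|\langle\chi',\mathbf q_t\rangle|).$$
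The *defect* of a rule is the element $e\in\mathcal H$ with $\langle e,\phi\rangle=\mathbb EZ(\chi,\phi)$ for all $\phi$. Each column is independent of $\chi$ exactly when $e=0$.

*Every small defect occurs.* For a unit vector $\phi$, choose $\chi$ uniformly among the maximizers of $Z(\cdot,\phi)$. This is a rule. Since $Z(\cdot,\phi)$ averages to zero over $\mathcal X$, its maximum is at least the positive part of $Z:=Z(\chi',\phi)$ for any fixed $\chi'$.

We have $\mathbb EZ=0$ and $\mathbb EZ^2=1$. For large $B$, uniformly in $\phi$, we also have $\mathbb EZ^4\le4$. Hölder's inequality gives $\mathbb E|Z|\ge1/2$, so $\langle e,\phi\rangle\ge1/4$. The set of defects is compact and convex, and therefore contains the ball of radius $1/4$ about zero.

*A rule with large $\mu$ has small defect.* Choose $\chi$ uniformly among the maximizers of $|\langle\chi,\mathbf W\rangle|$. For fixed $\chi'$, the number $\mathbb E[\phi(|\langle\chi',\mathbf q_t\rangle|)\,q_t^n]$ does not depend on $n$, by symmetry. Its sum over $n$ is zero. So $\mathbf W$ is uncorrelated with every $Z(\chi',\phi)$.

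As $B\to\infty$, the central limit theorem makes $\mathbf W$ asymptotically independent of these variables. The Gaussian limit of $\mathbf W$ almost surely has distinct entries, and at such points the maximizing pair $\pm\chi$ is locally constant. Since the second moments are bounded, the defect tends to zero.

For this rule,
$$|\langle\chi,\mathbf W\rangle|\ge\sum_{i\le N/2}|W_{2i-1}-W_{2i}|.$$
By (B.1), each difference has variance at least $1/(SN)$. Hence $\liminf_B\mathbb E|\langle\chi,\mathbf W\rangle|\ge\sqrt{N/(2\pi S)}$, and $\mu\ge1/(7S)$ for large $B$.

Finally, mix this rule in equal proportions with a rule of opposite defect. The mixture has defect zero and $\mu\ge1/(14S)$. $\square$

### B.3 Proof of Theorem 3.1

Fix $\chi\in\mathcal X$ and let $B=\lfloor N/(2S)\rfloor\ge N/(4S)$. Generate each block independently, as follows.

1. Draw an $N\times B$ matrix by uniform sampling. It has at most $N/2$ nonzero rows.
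2. Select $N/2$ rows that include all the nonzero ones.
3. Draw a fair sign. Assign the selected rows by a uniform bijection to the clients on which $\chi$ has that sign. The other clients receive the remaining rows, which are zero.

Given the drawn matrix, each client receives a uniformly random one of its $N$ rows. Thus $\mathcal Q\in\mathcal U(1,\infty)$.

Within a block, $\langle\chi,\mathbf q_s\rangle$ is constant and equal to the drawn sign. Lemma B.3 therefore applies with $\nu=Bd^2+\sigma^2/(SI)\ge V_N/4$. The condition on $T$ gives $B\le\sqrt{V_NT/(L\mathcal F)}\le T$. $\square$

### B.4 Proof of Theorem 3.2

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, with the Frobenius norm for matrices. Let $K=\lfloor T/\ell\rfloor$ and $\bar{\mathbf x}_k=\mathbf x_{k\ell}$. Let $H(\mathbf x)$ be the matrix with columns $\nabla F_n(\mathbf x)-\nabla f(\mathbf x)$. Define
$$\boldsymbol\delta_{k,r}=\frac1\ell\sum_{t=k\ell}^{k\ell+r-1}\Big(\mathbf q_t-\frac{\mathbf 1}N\Big),\qquad \omega=\frac{\sigma}{\sqrt{SI\ell}}+\frac{d+\sigma}{\eta\ell},$$
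$$G_k=\|\nabla f(\bar{\mathbf x}_k)\|_{L^2},\qquad D_k=\max_{r\le\ell}\|H(\bar{\mathbf x}_k)\boldsymbol\delta_{k,r}\|_{L^2}.$$
Let $G^2$ and $D^2$ be the averages of $G_k^2$ and $D_k^2$ over $k<K$. It suffices to bound $G^2$.

**Descent over one window.** Put
$$R_k=L\max_{k\ell\le t<(k+1)\ell,\ i<I}\Big(\mathbb E\sum_nq_t^n\|\mathbf y_{t,i}^n-\bar{\mathbf x}_k\|^2\Big)^{1/2}.$$
Compare each local gradient with its value at $\bar{\mathbf x}_k$. The noise terms are orthogonal in $L^2$, so for $r\le\ell$,
$$10L(\bar{\mathbf x}_k-\mathbf x_{k\ell+r})=\frac r\ell\nabla f(\bar{\mathbf x}_k)+\Delta_{k,r},\qquad\|\Delta_{k,r}\|_{L^2}\le D_k+\frac\sigma{\sqrt{SI\ell}}+\frac r\ell R_k.$$

In the weighted norm that defines $R_k$, the local displacement $10L(\mathbf y_{t,i}^n-\mathbf x_t)$ has size at most $(G_k+R_k+d+\sigma)/(\eta\ell)$. Adding the two bounds for $r\le\ell-1$ gives $9R_k\le G_k+D_k+\omega$. Therefore
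$$\|\Delta_{k,\ell}\|_{L^2}\le\frac{G_k+10(D_k+\omega)}9,\qquad L\|\bar{\mathbf x}_{k+1}-\bar{\mathbf x}_k\|_{L^2}\le\frac{G_k+D_k+\omega}9.\tag{B.6}$$
Smoothness yields
$$\mathbb Ef(\bar{\mathbf x}_{k+1})\le\mathbb Ef(\bar{\mathbf x}_k)-\frac{G_k^2-\|\Delta_{k,\ell}\|_{L^2}^2}{20L}.$$
By (B.6), $\|\Delta_{k,\ell}\|_{L^2}^2\le G_k^2/2+5(D_k^2+\omega^2)$. Summing over $k$ gives
$$G^2\le\frac{40L\mathcal F}K+10(D^2+\omega^2).\tag{B.7}$$

**Part (i).** For all $\mathbf x$ and $\boldsymbol\delta$, we have $\|H(\mathbf x)\boldsymbol\delta\|^2\le Nd^2\|\boldsymbol\delta\|^2$. In $\mathcal U(1,2)$, we have $\mathbb E\|\boldsymbol\delta_{k,r}\|^2\le1/(S\ell)$. Hence $D^2\le Nd^2/(S\ell)$, and (B.7) proves (i).

**Part (ii).** Choose a deterministic $r_k$ that attains $D_k$, and write $\boldsymbol\delta_k=\boldsymbol\delta_{k,r_k}$. Put
$$C_k=\mathbb E\boldsymbol\delta_k\boldsymbol\delta_k^\top,\qquad M_k=\boldsymbol\delta_k\boldsymbol\delta_k^\top-C_k,\qquad\Gamma_k=H(\bar{\mathbf x}_k)^\top H(\bar{\mathbf x}_k).$$
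By (B.1), $C_k\preceq\mathrm{Id}/(SN\ell)$. Since $\operatorname{tr}\Gamma_k\le Nd^2$,
$$D_k^2\le\frac{d^2}{S\ell}+\mathbb E\langle\Gamma_k,M_k\rangle.\tag{B.8}$$

Every moment in the expansion of $\mathbb E\langle M_j,M_k\rangle$ involves at most two clients and four rounds. This expectation therefore has its value under uniform sampling, which is zero for $j\ne k$.

For $r\le\ell$, the fourth central moment of $\mathrm{Bin}(r,p)$ is at most $\ell p+3(\ell p)^2\le4(\ell p)^2$. So each entry of $\boldsymbol\delta_k$ has fourth moment at most $4/(NS\ell)^2$, and $\|M_k\|_{L^2}\le2/(S\ell)$. By orthogonality, a sum of at most $N^2$ distinct $M_k$ has $L^2$ norm at most $2N/(S\ell)$.

Split $\{0,\dots,K-1\}$ into at most $2K/N^2$ runs of at most $N^2$ consecutive indices. On a run $\{j_0,\dots,j_1\}$,
$$\sum_{k=j_0}^{j_1}\langle\Gamma_k,M_k\rangle=\Big\langle\Gamma_{j_0},\sum_{k=j_0}^{j_1}M_k\Big\rangle+\sum_{j=j_0}^{j_1-1}\Big\langle\Gamma_{j+1}-\Gamma_j,\sum_{k=j+1}^{j_1}M_k\Big\rangle.$$
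The map $H$ has norm at most $\sqrt Nd$ and is $\sqrt NL$-Lipschitz. Thus $\|\Gamma_j\|\le Nd^2$ and $\|\Gamma_{j+1}-\Gamma_j\|\le2NdL\|\bar{\mathbf x}_{j+1}-\bar{\mathbf x}_j\|$. Cauchy–Schwarz, (B.6) and (B.8) now give
$$D^2\le\frac{5d^2}{S\ell}+\frac{N^2d}{S\ell}(G+D+\omega).$$
Substitute (B.7) for $G$ and absorb the terms linear in $D$ by Young's inequality. This gives
$$D^2\le\mathcal O\Big(\frac{d^2}{S\ell}+\frac{N^4d^2}{S^2\ell^2}+\omega^2+\frac{L\mathcal F}K\Big).$$
A second use of (B.7) proves (ii). $\square$

### B.5 Proof of Theorem 3.3

**The pattern.** Draw $\chi\in\mathcal X$ uniformly. Given $\chi$, draw the blocks independently from the conditional law in Lemma B.4. By part (a) of that lemma, $\mathcal Q\in\mathcal U(1,\infty)$.

Among any three rounds, at most one block contains more than one of them. That block has the law of uniform sampling. The remaining columns are uniform and independent of each other, of that block and of $\chi$. Hence $\mathcal Q\in\mathcal U(N,3)$.

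**Reductions.** Fix any sequence of admissible parameters indexed by $T$. It suffices to prove the bound for all large $T$ along this sequence, with an absolute constant. In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ and may depend on the fixed problem parameters. Put $\epsilon^2=\frac1{32}\sqrt{L\mathcal FV_N/T}$. Three cases are immediate.

- If $\sigma^2/I\ge Nd^2$, then $V_N\le2V_1$ and (B.5) suffices.
- If $hT\le\mathcal F/(8\epsilon^2)$, then (B.3) suffices.
- If $h\ge T^{-1/2}\log T$, use Lemma B.3 with $B=1$. The bound (B.4) is at least $V_1hL/48$, which exceeds $\epsilon^2$ for large $T$.

We may therefore assume that
$$\frac{Nd^2}S\ge\frac{V_N}2,\qquad4\sqrt{\frac{\mathcal F}{LV_NT}}\le h\le\frac{\log T}{\sqrt T}.\tag{B.9}$$

**The instance.** Put $\lambda=L/3$, $d_0=d/3$, $v_*=2d_0/\lambda$, $\kappa=T^{-1/4}$ and $R=T^{1/10}$. We use three fixed functions.

- $\Lambda$ is even, with $\Lambda(0)=0$ and $\Lambda'(s)=\max\{0,\min\{s,8-s\}\}$ for $s\ge0$.
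- $\theta$ is odd, smooth and nondecreasing. It equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.
- $\psi$ is odd. Its derivative equals $1$ on $[0,v_*]$, falls linearly to $0$ at $2v_*$, and stays there.

For $\mathbf x=(u,v,\mathbf z)\in\mathbb R^{N+2}$, define
$$f(\mathbf x)=\varphi(u)+\frac\lambda2v^2-\kappa R^2\sum_m\Lambda(z^m/R),$$
$$F_n(\mathbf x)=f(\mathbf x)+d_0\Big(z^n-\frac1N\sum_mz^m\Big)+d_0\psi(v)\Big(\theta(z^n/R)-\frac1N\sum_m\theta(z^m/R)\Big).$$
We start at the origin and use exact gradients.

The initial gap is at most $\mathcal F/2+16N\kappa R^2=\mathcal F/2+o(1)$. The divergence is at most $\sqrt5d_0+o(1)$. The coordinate $u$ is decoupled, $|\partial_v^2F_n|\le2\lambda$, and all second derivatives involving $\mathbf z$ are uniformly $o(1)$. So this is an instance for large $T$.

The gradients in $\mathbf z$ are bounded by $d$. By (B.2), $\mathbf z$ moves by $O(1)$ in each interval, including at the local iterates.

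All iterates satisfy $|v|\le v_*$. Indeed, in this region $\partial_vF_n=\lambda(v-v')$ for some $|v'|\le v_*$, so local steps and averaging preserve the region. By the computation in Lemma B.1, a complete interval maps $v$ to $Av+(1-A)v''$, with $A\in[0,1]$ and $|v''|\le v_*$.

**Step 1: the signs of $\mathbf z$ become correlated with $\chi$.** While $\|\mathbf z\|_\infty\le R$, client $n$'s gradient in $\mathbf z$ is $-\kappa\mathbf z+d_0(\mathbf e_n-\mathbf 1/N)$. Let $\tilde{\mathbf z}_t$ be the iterates obtained by using this formula everywhere. With $\tilde\alpha=(1+\gamma\kappa)^I$ and $\tilde A=1+\eta(\tilde\alpha^P-1)$, we have
$$\tilde{\mathbf z}_{kP}=-d_0h\tilde A^k\sum_{s<kP}\pi_s\Big(\mathbf q_s-\frac{\mathbf 1}N\Big),\qquad\pi_{jP+r}=\frac{\tilde\alpha-1}{\gamma I\kappa}\,\tilde\alpha^{P-1-r}\tilde A^{-1-j}\quad(0\le r<P).$$
Admissibility and $\kappa\to0$ imply
$$\tilde\alpha^P=1+o(1),\qquad\tilde A=1+(1+o(1))h\kappa P=1+o(1).$$
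Hence $\pi_s=(1+o(1))\tilde A^{-s/P}$, uniformly in $s$.

Let $k_1$ be the least integer with $\tilde A^{k_1}\sqrt{h/\kappa}\ge T^{1/15}$, and put $t_1=k_1P$. By (B.9),
$$\tilde A^{k_1}\to\infty,\qquad ht_1=O(T^{1/4}\log T),\qquad\sum_{s<t_1}\pi_s^2=\frac{1+o(1)}{2h\kappa}.$$
The weights $\pi_s$ are bounded, and their ratios within a block tend to one. Given $\chi$, the Lindeberg theorem for independent blocks therefore gives
$$T^{-1/15}\tilde{\mathbf z}_{t_1}\ \Longrightarrow\ \mathbf G\sim\mathcal N(0,d_0^2\Sigma_\chi/2).$$

By Kolmogorov's maximal inequality over blocks, $T^{-1/15}\max_{k\le k_1}\|\tilde{\mathbf z}_{kP}\|$ is bounded in probability. With probability tending to one, these points all have norm below $R/2$. On that event, induction over intervals gives $\mathbf z_{t_1}=\tilde{\mathbf z}_{t_1}$.

By Lemma B.4(c), the correlation of $\chi_nG_n$ with $\langle\chi,\mathbf G\rangle$ is at least $\sqrt{\mu S}\ge14^{-1/2}$. The signs of two centered, jointly Gaussian variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. Therefore
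$$\mathbb E|\langle\operatorname{sign}\mathbf G,\chi\rangle|\ge\frac{2N}{\pi\sqrt{14}}\ge\frac N6.$$
This variable is at most $N$, so it is at least $N/12$ with probability at least $1/12$. Almost surely, no entry of $\mathbf G$ is zero. For large $T$, we thus have with probability at least $1/13$ that
$$\min_n|z^n_{t_1}|\ge2T^{1/20},\qquad|\langle\operatorname{sign}\mathbf z_{t_1},\chi\rangle|\ge N/12.\tag{B.10}$$

**Step 2: the signs persist.** Since $h\sqrt T\le\log T$, Kolmogorov's inequality shows that, with probability tending to one,
$$d_0h\max_{t\le T}\Big\|\sum_{s<t}(\mathbf q_s-\mathbf 1/N)\Big\|_\infty\le T^{1/30}.\tag{B.11}$$
Assume (B.10) and (B.11). Consider a coordinate with $z^n_{t_1}>0$; the other sign is symmetric. We claim that $z_t^n\ge T^{1/20}$ at every multiple $t$ of $P$ in $[t_1,T]$.

Otherwise, let $t_3$ be the first such time at which the claim fails. Let $t_2<t_3$ be the last multiple of $P$ with $z^n_{t_2}\ge2T^{1/20}$. Each interval moves $z^n$ by $O(1)$, so all local iterates between $t_2$ and $t_3$ have $0<z^n<R$. In that region,
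$$\partial_{z^n}F_m\le d_0(\mathbb 1[m=n]-1/N).$$
Consequently,
$$z^n_{t_3}-z^n_{t_2}\ge-d_0h\sum_{s=t_2}^{t_3-1}(q_s^n-1/N)\ge-2T^{1/30}.$$
For large $T$, this contradicts a decrease of more than $T^{1/20}$.

**Step 3: every iterate has a large error.** Fix $t\le T$. By (B.3), we may assume that $ht>\mathcal F/(8\epsilon^2)$. The right side has order $\sqrt T$, so the time $t^-$ of Lemma B.1 exceeds $t_1$.

Write $\hat\chi=\operatorname{sign}\mathbf z_{t^-}$. By Steps 1 and 2, the event
$$E=\Big\{\min_n|z^n_{t^-}|\ge T^{1/20},\ \ |\langle\hat\chi,\chi\rangle|\ge N/12\Big\}$$
has probability at least $1/14$. Condition on $\chi$ and on all blocks that begin before $t^-$. This determines $\mathbf x_{t^-}$ and $E$, and the later blocks remain independent with their conditional law given $\chi$.

Suppose that $E$ holds. By (B.2), $\mathbf z$ moves by $O(1)$ between $t^-$ and $t$, whatever the later blocks are. There are two cases.

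If $|z^n_{t^-}|\le3R$ for some $n$, then
$$\|\nabla f(\mathbf x_t)\|^2\ge\kappa^2|z_t^n|^2\ge T^{-2/5}/4\ge\epsilon^2.$$

Otherwise, $\theta(z^n/R)=\hat\chi_n$ at all iterates between $t^-$ and $t$. Lemma B.1 then applies from $t_0=t^-$, with $\beta_n=d_0(\hat\chi_n-\frac1N\sum_m\hat\chi_m)$. Lemma B.4(c) gives $\Sigma_\chi\succeq\mu\chi\chi^\top/N$, so
$$\nu:=\boldsymbol\beta^\top\Sigma_\chi\boldsymbol\beta\ge\frac{d_0^2\langle\hat\chi,\chi\rangle^2}{14NS}\ge\frac{Nd_0^2}{2016\,S}.$$
The rounds from $t^-$ onward that we conditioned on have total weight at most $Bh\lambda=o(1)$. The remaining weights therefore sum to at least $1/2$. By Lemma B.2 and (B.9), the conditional variance of $\partial_vf(\mathbf x_t)=\lambda v_t$ is at least
$$\frac{\nu}{16/(h\lambda)+8B}\ge\frac{\nu h\lambda}{17}\ge c\sqrt{\frac{L\mathcal FV_N}T}$$
for an absolute constant $c>0$.

Both cases give the required bound conditionally on $E$, uniformly in $t$. Multiplying by $\Pr(E)\ge1/14$ completes the proof. $\square$

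### B.6 Proof of Corollary 3.4

For the upper bounds, use Theorem 3.2 with $\eta=1$ and $\ell=\lceil\sqrt{VT/(L\mathcal F)}\rceil$, where $V$ is $V_N$ or $V_1$. The remaining terms decay like $1/T$. The lower bounds for $b\ge2$ are Theorem 3.1, Theorem 3.3 and (B.5).

For $b=1$, draw one uniform set of participants and use it in every round. Take $F_n(v)=\frac L2v^2+d\chi_nv$ with exact gradients and $v_0=\sqrt{2\mathcal F/L}$. By Lemma B.1 and (B.1), for some deterministic $w$,
$$\mathbb E(Lv_t)^2\ge2L\mathcal F(1-w)^2+\frac{d^2w^2}{2S}\ge\min\Big\{L\mathcal F,\frac{d^2}{4S}\Big\}.\qquad\square$$

### B.7 Proof of Theorem 4.2

**Lower bound.** We use the following result of Carmon et al. [12, Lemmas 1–3]. There is a smooth $\phi:\mathbb R^2\to\mathbb R$, bounded together with its first two derivatives, with $\phi(s,\cdot)=0$ for $|s|\le1/2$. For every $K$, the function
$$\bar f(\mathbf x)=\sum_{j=1}^K\phi(x^{j-1},x^j),\qquad x^0:=1,$$
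satisfies $\bar f(\mathbf 0)-\inf\bar f\le12K$, and $\|\nabla\bar f(\mathbf x)\|>1$ whenever $x^K=0$.

Let $\vartheta$ be smooth, equal to $1$ near zero and equal to $0$ on $[1/16,\infty)$. Put
$$\bar g(\mathbf x)=\sum_{j=1}^K(-1)^j\phi(x^{j-1},x^j)\,\vartheta\Big(\sum_{i\ge j}(x^i)^2\Big).$$
The $j$th term is supported where $|x^{j-1}|\ge1/2$ and $\sum_{i\ge j}(x^i)^2\le1/16$. These sets are disjoint, and the Hessian of $\bar f$ is tridiagonal with bounded entries. Hence an absolute constant $C$ bounds both $\|\nabla\bar g\|$ and the operator norm of $\nabla^2(\bar f\pm\bar g)$.

With $\chi$ and $B$ as in Appendix B.3, set
$$K=\lceil T/B\rceil+1,\qquad\epsilon^2=\min\Big\{\frac{d^2}{C^2},\frac{L\mathcal F}{12CK}\Big\},\qquad F_n(\mathbf x)=\frac{C\epsilon^2}L(\bar f+\chi_n\bar g)\Big(\frac{L\mathbf x}{C\epsilon}\Big).$$
This is an instance.

Suppose that $x^i=0$ for all $i\ge j$. Then $\partial_iF_n(\mathbf x)=0$ for $i>j$, and $\partial_jF_n(\mathbf x)$ is a multiple of $1+(-1)^j\chi_n$. So consecutive coordinates must be revealed by opposite halves of the clients.

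Each block contains only one half, so it reveals at most one new coordinate. Every point produced in $T$ rounds therefore has $x^K=0$ and $\|\nabla f(\mathbf x)\|>\epsilon$. The claim follows from $K\le4ST/N+2$.

**Upper bound.** The server stores the latest gradient of each client. For a client not yet seen, it uses the gradient of one participant of round $0$. In round $t$, it refreshes the participants' gradients at $\mathbf x_t$ and forms the average $\mathbf m_t$ of the stored vectors. It then moves a distance $r$ in the direction $-\mathbf m_t$, or stays in place if $\mathbf m_t=\mathbf 0$.

With $e_t=\|\mathbf m_t-\nabla f(\mathbf x_t)\|$, smoothness gives
$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-r\|\nabla f(\mathbf x_t)\|+2re_t+Lr^2/2.$$
The law of a single row shows that each stored gradient has expected age at most $1/p$. It also shows that a client is still unseen with probability $(1-p)^{t+1}$. Hence $\mathbb Ee_t\le Lr/p+2d(1-p)^{t+1}$, and
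$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|\le\frac{\mathcal F}{rT}+\frac{3Lr}p+\frac{4d}{pT}.$$
Taking $r=\sqrt{p\mathcal F/(LT)}$ proves the bound. $\square$
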